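# Smoothed Polynomial-Time Computation of Integer Cournot Equilibria from Nonincreasing Best Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized algorithm that finds an exact integer Cournot equilibrium for $n$ producers of one good, provided their best responses are nonincreasing and can be evaluated. This covers log-concave inverse demand with arbitrary nondecreasing costs and arbitrary indivisibilities. The algorithm is always correct, and its running time is smoothed polynomial. If the market absorbs at most $N$ units and demand is shifted by a uniformly random number of units between $0$ and $N$, then with probability at least $1-\delta$ it uses $O(n^3\delta^{-2}\log^{11}(2nN))$ best-response evaluations and arithmetic operations. Nothing else is perturbed. By contrast, maximizing the potential or testing uniqueness takes $\Omega(N)$ evaluations for every shift up to $N/3$, even with two producers. We do not obtain a polynomial bound for a worst-case shift.

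## 1 Introduction

Let $n$ producers supply one good. Producer $i$ picks a quantity $q_i$ from a set $X_i\subseteq\{0,\dots,N\}$ containing $0$, at a cost $C_i(q_i)$. An outside supply $s\in\{0,\dots,N\}$ also reaches the market. It may stand for imports or wind generation, or simply for a leftward shift of the demand curve. We write $Q:=\sum_i q_i$ and $Q_{-i}:=Q-q_i$. With inverse demand function $P$, the profit of producer $i$ is

$$\pi_i(q):=q_i\,P(s+Q)-C_i(q_i).$$

**Definition 1** *A profile $q$ is an integer Cournot equilibrium if no producer $i$ can raise $\pi_i$ by changing $q_i$ within $X_i$.*

We access the market through best responses. For each $i$ we can *query* a function $r_i:\mathbb Z_+\to\mathbb Z_+$ such that $r_i(y)$ maximizes $qP(y+q)-C_i(q)$ over $q\in X_i$. Our standing assumption is that

$$r_i \text{ is nonincreasing, and } y+r_i(y)\le N \text{ for } 0\le y\le N. \tag{1}$$

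Any solution of

$$q_i=r_i(s+Q_{-i}),\qquad i=1,\dots,n, \tag{2}$$

is an integer Cournot equilibrium. Assumption (1) allows start-up costs, minimum output levels, unequal lot sizes and economies of scale; see Proposition 1.

Nonincreasing best responses are the classical condition for existence when costs are not convex. The result is due to Novshek [13], and Kukushkin [11] proved it as a general fixed-point theorem that includes discrete strategy sets. Dubey, Haimanko, and Zapechelnyuk [6] gave another proof by maximizing a function akin to the potential of Monderer and Shapley [12]. Used as algorithms, these arguments inspect up to all $N$ quantities of each producer, which is exponential in the number of digits of $N$.

The faster methods known to us depend on convexity. Todd [16] finds an integer equilibrium in $O(n\log n)$ time when demand is linear, costs are convex quadratics, and all producers use the same unit. He remarks that his search on total production becomes much less efficient in more general models. Abolhassani et al. [1] obtain $O(n\log^2N)$ for concave demand and convex costs. Harks and Timmermans [9] and Hajiaghayi and Mahdavi [8] treat several markets, again with convex costs. In other directions, Babichenko [3] bounds the time for best-reply dynamics to reach approximate equilibria of aggregative games. Bashlaeva and Lebedev [4] study the complexity of fixed points of decreasing operators; we know that paper only from its abstract.

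We show that convexity can be dropped altogether if the single number $s$ is random. Suppose that (1) holds and that no value of $s$ has probability above $\phi/(N+1)$. Our algorithm always solves (2) exactly. With probability at least $1-\delta$, over $s$ and its own random choices, it uses

$$O\big(n^3(\phi/\delta)^2\log^{11}(2nN)\big)$$

queries and arithmetic operations. The functions $r_i$ may be chosen by an adversary who knows the distribution of $s$. This is a smoothed analysis in the spirit of Spielman and Teng [14], with a tail bound of the kind used by Beier and Vöcking [5]. For linear demand, varying $s$ amounts to varying the intercept.

The construction of Novshek and Kukushkin can be read as a greedy method that repeatedly finds the largest entry in part of an unsorted list. That cannot be done without reading the whole part. We use the best entry of a random sample instead, and so overlook a small fraction of larger entries. We show that one step of the method can be organized so that each overlooked entry spoils at most one value of $s$. We then make nearby values of $s$ share their intermediate solutions, so that the losses of successive steps add instead of multiplying.

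Section 2 contains the characterization, the algorithm and its analysis. Section 3 gives an example, the lower bounds for uniqueness and for the potential, and a consequence for real quantities.

## 2 Existence and Computation

We begin by recording each best response as a list of numbers. For $q\ge1$ let

$$T_i(q):=q+\max\{y: r_i(y)\ge q\},$$

with $T_i(q):=0$ if there is no such $y$, and let $T_i(0):=\infty$. By (1), for $q\ge1$ and $y\ge0$ we have $0\le T_i(q)\le N$ and

$$r_i(y)\ge q\quad\text{iff}\quad y+q\le T_i(q). \tag{3}$$

One value $T_i(q)$ can be found by bisection with $O(\log 2N)$ queries. The list $T_i$ need not be monotone.

The following proposition describes the scope of (1). Part (a) is the discrete form of an observation of Amir [2].

**Proposition 1** *a) Let $P\ge0$ be nonincreasing with $P(N)=0$, and let $P(z+1)/P(z)$ be nonincreasing where $P(z)>0$. If $C_i$ is nondecreasing on $X_i$, then the smallest best response satisfies (1).*

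*b) Every function $r_i$ satisfying (1) is the unique best response for $X_i=\{0,\dots,N\}$, the linear demand $P(z)=\max\{0,2N-z\}$, and some increasing cost.*

**Proof:** (a) A positive quantity $q$ with $y+q\ge N$ earns no revenue, so it is no better than $0$. This gives the second half of (1).

Suppose that $y<y'$ but $q:=r_i(y)<q':=r_i(y')$. Let $G(u):=q'P(u+q')-qP(u+q)$. Since $q'$ is the smallest best response to $y'$, we have $G(y')>C_i(q')-C_i(q)\ge0$, and hence $P(y'+q')>0$. For $u\le y'$,

$$G(u)=P(u+q)\left[q'\frac{P(u+q')}{P(u+q)}-q\right].$$

Both factors are nonincreasing in $u$ and positive at $y'$. So $G(y)\ge G(y')$, and $q'$ is strictly better than $q$ against $y$, a contradiction.

(b) Set $C_i(0)=0$ and $C_i(q)-C_i(q-1)=2N-q-T_i(q)+\frac12>0$. For $y\le N$, the $q$th unit adds $T_i(q)-q-y+\frac12$ to profit. By (3) this is positive for $q\le r_i(y)$ and negative otherwise. At $y=N$ every positive quantity makes a loss, and so the same is true for $y>N$. $\square$

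We treat demand as one more list, $T_0(q):=\max\{0,N+1-q\}$ for $q\ge1$. To break ties between lists, put

$$U_i(q):=(n+1)(T_i(q)+1)+i\quad(q\ge1),\qquad U_i(0):=\infty,\qquad i=0,\dots,n.$$

With $L:=(n+1)(N+2)$, the *entry* $U_i(q)$ at any *position* $q\ge1$ is an integer satisfying

$$n+1\le U_i(q)<L,\qquad U_i(q)\equiv i \pmod{n+1}. \tag{4}$$

An *allocation* is a vector $x=(x_0,\dots,x_n)\in\mathbb Z_+^{n+1}$, and its *size* is $|x|:=\sum_i x_i$. Let

$$\mu_i(x):=\min_{k\ne i}U_k(x_k).$$

We call $x$ *balanced* if $U_i(x_i+1)\le\mu_i(x)$ for every $i$.

Part (a) of the next result expresses optimality in terms of total supply, as in Szidarovszky and Yakowitz [15] and in Theorem 1 of [16].

**Theorem 1** *a) A profile $q$ satisfies (2) iff $T_i(q_i+1)\le s+Q\le T_i(q_i)$ for $i=1,\dots,n$.*

*b) If $x$ is balanced and $|x|=N-s$, then $q=(x_1,\dots,x_n)$ satisfies (2).*

**Proof:** For (a), apply (3) to $q_i$ and $q_i+1$ with $y=s+Q_{-i}$. The upper inequality is vacuous when $q_i=0$.

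For (b), let $z:=s+Q=N-x_0$ and fix $i\ge1$. Since $T_0(x_0+1)=z$, the inequality $U_0(x_0+1)\le U_i(x_i)$ gives $z\le T_i(q_i)$. If $x_0\ge1$, then $U_i(x_i+1)\le U_0(x_0)=(n+1)(z+2)$ gives $T_i(q_i+1)\le z$. If $x_0=0$, the last inequality holds because $z=N$. $\square$

It remains to find a balanced allocation of a given size $K\le N$. For this we use nothing about the lists except (4).

Intervals below are intervals of integers. Fix $0\le\theta<1$. A set $A$ of positions is *thin* on $(p,p']$ if

$$|A\cap(p,u]|\le\theta\,(u-p)\quad\text{for all }u\in(p,p'].$$

A set that is thin on two adjacent intervals is thin on their union.

A position $q>x_i$ of list $i$ is an *obstacle* for $x$ if $U_i(q)>\mu_i(x)$.

**Definition 2** *An allocation $x$ is $K$-good if its residual $R:=K-|x|$ is nonnegative and, in each list $i$, the obstacles for $x$ are thin on $(x_i,\,x_i+R+1]$.*

We use three immediate consequences.

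- The zero allocation has no obstacles, so it is $K$-good for every $K\ge0$.
- A $K$-good allocation of size $K$ is balanced, because $\theta<1$.
- A $K^*$-good allocation $x$ is $K$-good whenever $|x|\le K\le K^*$.

Our plan is to start from zero and halve the residual repeatedly while remaining good.

Suppose that a position $w_i(D)\in D$, called the *champion*, has been fixed for each list $i$ and each nonempty interval $D$. It is *valid* if the positions with entries larger than $U_i(w_i(D))$ are thin on $D$. A true maximizer is valid for $\theta=0$. For $\theta>0$ we will obtain champions by sampling.

For an integer *level* $\ell\in[0,L]$, call $D$ *$\ell$-clear* in list $i$ if $D$ is empty or $U_i(w_i(D))<\ell$. With valid champions, the positions with entries at least $\ell$ are thin on every $\ell$-clear interval.

We define two searches on $D=(p,p']$. To *halve* an interval is to split it, by a fixed rule, into a left part $D'$ and a right part $D''$ whose lengths differ by at most one. Either part may be empty.

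- $\mathrm{last}_i(D,\ell)$ is $p$ if $D$ is $\ell$-clear. Otherwise halve the part of $D$ strictly to the right of $w_i(D)$. If both halves are $\ell$-clear, return $w_i(D)$. If not, recurse on the rightmost half that is not $\ell$-clear.
- $\mathrm{first}_i(D,\ell)$ is $p'+1$ if $D$ is $\ell$-clear. Otherwise halve the part of $D$ strictly to the left of $w_i(D)$. If both halves are $\ell$-clear, return $w_i(D)$. If not, recurse on the leftmost half that is not $\ell$-clear.

Each half has length at most $|D|/2$, so a search consults $O(\log(2+|D|))$ champions.

**Lemma 1** *Let $a=\mathrm{last}_i(D,\ell)$ and $b=\mathrm{first}_i(D,\ell)$, where $D=(p,p']$.*

*a) Either $a=p$ or $U_i(a)\ge\ell$. Either $b=p'+1$ or $U_i(b)\ge\ell$.*

*b) As $\ell$ rises from $0$ to $L$, $a$ moves monotonically from $p'$ to $p$, and $b$ moves monotonically from $p+1$ to $p'+1$. Neither changes between $\ell$ and $\ell+1$ unless $\ell\equiv i\pmod{n+1}$.*

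*c) With valid champions, the positions with entries at least $\ell$ are thin on $(a,p']$ and on $(p,b-1]$.*

*d) With valid champions and $D\neq\emptyset$, at most $\theta|D|(1+\log_2|D|)$ positions $q\in D$ satisfy $\mathrm{first}_i(D,U_i(q))>q$.*

**Proof:** Part (a) follows from the definitions.

For (b), the possible outcomes of one step of $\mathrm{last}_i$ are, from left to right, $p$, $w_i(D)$, a call on $D'$, and a call on $D''$. Raising $\ell$ only makes more intervals clear, so the outcome stays the same or moves left. If it remains the same recursive call, we use induction on $|D|$. The argument for $\mathrm{first}_i$ is symmetric. No nonempty interval is $0$-clear and all intervals are $L$-clear, which gives the extreme values. Clearness changes between $\ell$ and $\ell+1$ only if some entry equals $\ell$.

For (c), the intervals passed over by the searches partition $(a,p']$, respectively $(p,b-1]$, into $\ell$-clear intervals.

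For (d), form a tree with root $D$ in which the children of an interval are the nonempty halves of the part to the left of its champion. This tree does not depend on $\ell$. Its depth is at most $\log_2|D|$, and intervals of equal depth are disjoint. If $\mathrm{first}_i(D,U_i(q))>q$, then $q$ lies in a $U_i(q)$-clear interval of the tree. So its entry exceeds that of the interval's champion. At each depth there are at most $\theta|D|$ such positions. $\square$

We now describe one halving step. Fix an allocation $x$ and a power of two $h$. Each list has a near part and a far part,

$$E_i:=(x_i,\,x_i+h],\qquad F_i:=(x_i+h,\,x_i+2h].$$

Let $c_i$ be the largest integer below $\mu_i(x)$ that is congruent to $i$ modulo $n+1$, with $c_i:=\infty$ if $\mu_i(x)=\infty$. By (4), $c_i\ge0$, and a position $q>x_i$ is an obstacle for $x$ iff $U_i(q)>c_i$. Define

$$\big(a_i(\ell),\,b_i(\ell)\big):=\begin{cases}\big(\mathrm{last}_i(E_i,\ell),\ \mathrm{first}_i(F_i,\ell)\big)&\text{if }\ell\le c_i,\\ \big(x_i,\ x_i+2h+1\big)&\text{if }\ell>c_i.\end{cases}$$

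Parts (a) and (b) of Lemma 1 carry over to these functions. We write $a(\ell)$ for the allocation $(a_0(\ell),\dots,a_n(\ell))$.

For $q\in F_i\cup\{x_i+2h+1\}$ let

$$v_i(q):=\max\{\ell\in[0,L]: b_i(\ell)\le q\},\qquad \sigma_i(q):=q+\sum_{k\ne i}a_k(v_i(q)).$$

Thus $v_i(q)$ is our estimate of the largest far entry up to $q$. The number $\sigma_i(q)$ is the size reached if list $i$ jumps to $q$ while the other lists advance to that level. A position $q\in F_i$ is *hidden* if $U_i(q)>v_i(q)$. None of these objects depends on $K$.

Given $K$ with $0\le K-|x|<2h$, call a level $\ell$ *safe* if

$$|a(\ell)|\le K\quad\text{and}\quad\sigma_i(b_i(\ell))>K\ \text{ for all }i.$$

Level $L$ is safe, since $a(L)=x$ and $\sigma_i(b_i(L))=|x|+2h+1$. Level $0$ is not, since $|a(0)|=|x|+(n+1)h>K$. Safety need not be monotone in $\ell$, but bisection still finds a place where it changes.

**Algorithm 1** *(Halving the residual)*

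*Input: $x$, $h$, $K$ with $0\le K-|x|<2h$.*

1. If $K-|x|<h$, return $x$.
2. By bisection, find $\ell$ such that $\ell+1$ is safe and $\ell$ is not.
3. Set $j:=\ell\bmod(n+1)$, $a:=a(\ell+1)$, and $e_i:=K-\sum_{k\ne i}a_k$ for each $i$.
4. If some $e_i+1$ is a hidden position of $F_i$ with $\sigma_i(e_i+1)=K+1$, FAIL.
5. Set $x':=a$. If $|a(\ell)|\le K$, reset $x'_j:=\mathrm{last}_j\big((b_j(\ell),e_j],\,\ell\big)$.
6. Return $x'$.

**Theorem 2** *Any allocation $x'$ returned by Algorithm 1 satisfies $0\le K-|x'|<h$. Suppose also that the champions are valid and that $x$ is $K^*$-good, where $K^*<|x|+2h$. Then, for $K$ in $[\,|x|,K^*]$:*

*a) any returned allocation is $K$-good;*

*b) the algorithm fails for at most $(n+1)\theta h(3+\log_2h)$ values of $K$.*

**Proof:** The bounds on $K-|x'|$ below use neither validity nor goodness. For the other claims put $t:=K^*-|x|+1\le2h$, so that the obstacles for $x$ are thin on $(x_i,x_i+t]$. There is nothing to prove if the algorithm stops in Step 1. Otherwise write $b_i:=b_i(\ell+1)$. Since $a\ge x$,

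$$e_i+1\le x_i+K-|x|+1\le x_i+2h,\qquad\text{and}\qquad e_i+1\le x_i+t\ \text{ if }K\le K^*. \tag{5}$$

We first prove (b). A failing $K$ equals $\sigma_i(q)-1$ for some $i$ and some hidden $q\le x_i+t$. As $\sigma_i$ does not depend on $K$, it is enough to count these hidden positions. Each of them satisfies $b_i(U_i(q))>q$. Those with $U_i(q)>c_i$ are obstacles for $x$, and there are at most $\theta t\le2\theta h$ of them. The others satisfy $\mathrm{first}_i(F_i,U_i(q))>q$, and by Lemma 1(d) there are at most $\theta h(1+\log_2h)$. Summing over the lists gives (b).

For the rest, assume that Step 4 does not fail. We need three claims.

**Claim 1.** *For each $i$ we have $e_i+1\le b_i$. If equality holds, then $b_i\in F_i$ and $a_k(v_i(b_i))=a_k$ for all $k\ne i$.*

Since $v_i(b_i)\ge\ell+1$, we have $a_k(v_i(b_i))\le a_k$. Since $\ell+1$ is safe,

$$K+1\le\sigma_i(b_i)\le b_i+\sum_{k\ne i}a_k.$$

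This gives the inequality, and equality forces $a_k(v_i(b_i))=a_k$ for every $k\ne i$. In that case $b_i\in F_i$ by (5).

**Claim 2.** *Suppose that $q:=e_i+1$ lies in $F_i$, and that $x'_k=a_k=a_k(v_i(q))$ for all $k\ne i$. Then $q$ is not an obstacle for $x'$.*

The hypothesis gives $\sigma_i(q)=K+1$. Since Step 4 did not fail, $U_i(q)\le v:=v_i(q)$. From $b_i(v)\le q\le x_i+2h$ we get $v\le c_i\le\mu_i(x)$. For each $k\ne i$, either $a_k(v)=x_k$ or $U_k(a_k(v))\ge v$. Hence $\mu_i(x')\ge v\ge U_i(q)$.

**Claim 3.** *Let $\lambda$ be a level with $x'_i=a_i(\lambda)$. Suppose that for each $k\ne i$, either $x'_k=x_k$ or $U_k(x'_k)\ge\lambda$. Then the obstacles for $x'$ in list $i$ are thin on $\big(x'_i,\ \min\{b_i(\lambda)-1,\,x_i+t\}\big]$.*

We have $\mu_i(x')\ge\min\{\mu_i(x),\lambda\}$. If $\lambda>c_i$, then $x'_i=x_i$ and $\mu_i(x')>c_i$. Every obstacle for $x'$ in list $i$ is then an obstacle for $x$, and the claim follows from the goodness of $x$. If $\lambda\le c_i$, then every obstacle for $x'$ has an entry above $\lambda$. By Lemma 1(c), such positions are thin on $(a_i(\lambda),x_i+h]$ and on $(x_i+h,b_i(\lambda)-1]$, and so on the union.

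We now consider the two cases of Step 5.

(i) Suppose $|a(\ell)|>K$, so that $x'=a$. The allocations $a(\ell)$ and $a$ differ only in coordinate $j$, and therefore

$$0\le K-|x'|<a_j(\ell)-a_j\le h.$$

For each $i$ we must show that the obstacles are thin on $(a_i,e_i+1]$. If $e_i+1<b_i$, this follows from (5) and Claim 3 with $\lambda=\ell+1$. Otherwise $e_i+1=b_i$ by Claim 1. Claim 3 then gives thinness on $(a_i,e_i]$, and Claims 1 and 2 show that $e_i+1$ is not an obstacle.

(ii) Suppose $|a(\ell)|\le K$. Since $\ell$ is not safe, $\sigma_i(b_i(\ell))\le K<\sigma_i(b_i)$ for some $i$. Only list $j$ can change between levels $\ell$ and $\ell+1$, so $i=j$ and $b':=b_j(\ell)<b_j$. It follows that $b'\in F_j$, $\ell\le c_j$, $U_j(b')\ge\ell$, and

$$v_j(q)=\ell\quad\text{for }b'\le q<b_j. \tag{6}$$

As $a_k(\ell)=a_k$ for $k\ne j$, the inequality $\sigma_j(b')\le K$ says that $b'\le e_j$. So Step 5 gives $b'\le x'_j\le e_j$ and $U_j(x'_j)\ge\ell$. The new residual $e_j-x'_j$ is nonnegative. It is less than $h$ by (5), because $b'>x_j+h$.

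For $i\ne j$, the interval in Definition 2 ends at

$$e_i+1-(x'_j-a_j)\le e_i\le b_i-1.$$

Since $b_i(\ell)=b_i$, thinness follows from (5) and Claim 3 with $\lambda=\ell$.

For list $j$ the interval is $(x'_j,e_j+1]$. Here $\mu_j(x')\ge\min\{\mu_j(x),\ell\}=\ell$, so the obstacles are thin on $(x'_j,e_j]$ by Lemma 1(c). Finally, $b'<e_j+1\le b_j$. The hypothesis of Claim 2 holds by (6) if $e_j+1<b_j$, and by Claim 1 if $e_j+1=b_j$. Thus $e_j+1$ is not an obstacle. $\square$

If the champions are true maximizers, we can take $\theta=0$, and Algorithm 1 never fails on a good allocation. Let $J:=\lfloor\log_2N\rfloor+1$, so that $N<2^J\le2N$. Starting from zero and applying Algorithm 1 with $h=2^{J-1},\dots,2,1$ then yields a balanced allocation of any size $K\le N$. We call this the *exact method*. It proves that (2) has a solution, but it reads whole intervals.

With sampled champions, Theorem 2 does not control this direct iteration. Different values of $K$ may reach different allocations $x$, and each $K$ could be among the few failures of its own allocation. We avoid this by using only one starting allocation for each block of $h$ consecutive values of $K$.

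The next algorithm is stated for all $K\in\{0,\dots,2^J-1\}$ at once. We show afterwards that its result for one $K$ can be computed quickly. Each $Y_k(K)$ is either an allocation or FAIL, and $m$ is a parameter.

**Algorithm 2** *(Computing a balanced allocation)*

Set $Y_J(K):=0$ for all $K$. For $k=J-1,\dots,0$, with $h:=2^k$, do the following.

1. Call $K$ *active* if $Y_{k+1}(K)$ is an allocation with $K-|Y_{k+1}(K)|\ge h$. If $K$ is not active, set $Y_k(K):=Y_{k+1}(K)$.
2. In each block $I=\{uh,\dots,(u+1)h-1\}$, draw $m$ independent uniform *probes*. If some probe is active, let $K_I$ be the largest active probe and set $x^I:=Y_{k+1}(K_I)$.
3. For active $K\in I$, set $Y_k(K):=$ FAIL if $K_I$ is undefined or $K>K_I$. Otherwise let $Y_k(K)$ be the result of Algorithm 1 on $(x^I,h,K)$.

The output for $K$ is $Y_0(K)$.

**Theorem 3** *Let the lists satisfy (4), let $\Lambda:=\log_2(LN)$, and let $2^{-J}\le\eta\le\frac12$. The champions can be sampled, and $m$ chosen, so that:*

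*a) for $K$ uniform on $\{0,\dots,N\}$, $Y_0(K)$ is a balanced allocation of size $K$ with probability at least $1-\eta$;*

*b) for any one $K$, $Y_0(K)$ can be computed with $O(n^3\eta^{-2}\Lambda^{10})$ entry evaluations and arithmetic operations.*

**Proof:** Take

$$m:=\left\lceil\frac{8J}{\eta}\right\rceil,\qquad\theta:=\frac{\eta}{8(n+1)J(J+2)}.$$

We first check by downward induction that every allocation $Y_k(K)$ has residual in $[0,2^k)$. This is clear for $k=J$ and for inactive $K$. In Step 3 we have $h\le K_I-|x^I|<2h$ and $K_I-h<K\le K_I$. Hence $|x^I|\le K\le K_I$, and Theorem 2 applies. With valid champions, the same induction with $K^*=K_I$ shows that $Y_k(K)$ is $K$-good. In that case $Y_0(K)$ is either FAIL or a balanced allocation of size $K$.

*Sampling the champions.* This is a simple case of the $\varepsilon$-net argument [10]. Every interval $D$ that we use lies in $(0,2^{J+1}]$ and has length at most $2^J$. For $d=0,\dots,J$, draw $g$ independent uniform positions from the initial piece $D_d$ of $D$ of length $\min\{2^d,|D|\}$. Let $w_i(D)$ be a sampled position with the largest entry.

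Order the positions of $D_d$ by decreasing entry. The $g$ samples miss the first $\lfloor\theta|D_d|/2\rfloor+1$ of them with probability at most $e^{-\theta g/2}$. If they do not miss, at most $\theta|D_d|/2$ entries of $D_d$ exceed that of the champion. Any initial piece of $D$ of length $u$ lies in some $D_d$ of length at most $2u$. So the champion is valid if no miss occurs.

There are at most $(n+1)2^{2J+1}$ pairs $(i,D)$. Hence, for some $g=O(\Lambda/\theta)$, all champions are valid with probability at least $1-\eta/2$.

*Counting failures.* Fix valid champions and the probes drawn before stage $k$. These determine the active values at stage $k$. Consider the $r$th largest active value of a block $I$. There is no active probe at or above it with probability $(1-r/h)^m$. The expected number of values in $I$ that fail for this reason is therefore at most

$$\sum_{r=1}^h(1-r/h)^m\le\frac{h}{m+1}\le\frac{\eta h}{8J}.$$

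All other active values in $I$ call Algorithm 1 with the same $K_I$-good allocation $x^I$. By Theorem 2(b), at most $(n+1)\theta h(J+2)=\eta h/(8J)$ of them fail.

Summing over the blocks and the $J$ stages, the expected number of values with $Y_0(K)=$ FAIL is at most $2^J\eta/4\le N\eta/2$. Dividing by $N+1$ and adding the probability of an invalid champion proves (a).

*Computing one output.* Let $I_k$ be the block containing $K$ at stage $k$, so that $I_0\subseteq I_1\subseteq\dots\subseteq I_{J-1}$. We compute and store only the pairs $(K_{I_k},x^{I_k})$, in decreasing order of $k$. A probe $K'\in I_k$ lies in all the larger blocks. So $Y_{k+1}(K')$ can be found from the stored pairs with at most $J$ calls of Algorithm 1, and the same is true of $Y_0(K)$. This makes $O(mJ^2)=O(\Lambda^3/\eta)$ calls in all.

A value $a_i(\ell)$ or $b_i(\ell)$ needs $O(\Lambda)$ champions. A value $v_i(q)$ needs $O(\Lambda^2)$, by bisection on $\ell$. A test of safety thus needs $O(n^2\Lambda^2)$ champions, and a call of Algorithm 1 needs $O(n^2\Lambda^3)$. Each champion is sampled when first needed and then stored, at a cost of $O(Jg)=O(n\Lambda^4/\eta)$. Multiplying these three bounds proves (b). $\square$

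We can now state the main result.

**Theorem 4** *There is a randomized algorithm that, given $s\in\{0,\dots,N\}$ and query access to functions $r_1,\dots,r_n$ satisfying (1), always returns a solution of (2), and hence an integer Cournot equilibrium.*

*Fix the $r_i$, and let $s$ be random with $\Pr(s=s_0)\le\phi/(N+1)$ for every $s_0$. Then for every $\delta\in(0,1)$, with probability at least $1-\delta$ over $s$ and the algorithm's independent random choices, it uses*

$$O\big(n^3(\phi/\delta)^2\log^{11}(2nN)\big)$$

*queries and arithmetic operations. The algorithm does not need to know $\phi$ or $\delta$.*

**Proof:** Let $K:=N-s$. Compute $Y_0(K)$ as in Theorem 3 for $\eta=2^{-1},2^{-2},\dots,2^{-J}$ in turn, and stop when it is a balanced allocation of size $K$. This can be checked from $O(n)$ entries. If no attempt succeeds, use the exact method. The result solves (2) by Theorem 1.

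Here $\Lambda=O(\log(2nN))$, and each entry costs $O(\Lambda)$ queries. So the attempts up to and including a given $\eta$ cost $O(n^3\eta^{-2}\Lambda^{11})$ together. The attempt with parameter $\eta$ fails with probability at most $\phi\eta$.

If $\delta/\phi\ge2^{-J}$, the bound follows by taking the largest $\eta\le\delta/\phi$ in our sequence. Otherwise $\phi/\delta>N$. Then the bound covers all the attempts as well as the exact method, which costs $O(n^2N\Lambda^5)$. $\square$

## 3 Examples, Multiplicity, and Real Quantities

We start with a small market in which a search on total production is misled.

**Example.** Let $N=12$, $s=0$ and $P(z)=\max\{0,12-z\}$. Three producers each make either one lot or nothing. The lots have sizes $6$, $4$ and $1$, and cost $15$, $6$ and $6.5$. Omitting trailing zeros, the lists are

$$T_1=(4,5,6,7,8,9),\qquad T_2=(7,8,9,10),\qquad T_3=(5).$$

At each of the totals $7$, $8$ and $9$, Theorem 1(a) allows $q_1\in\{0,6\}$, $q_2\in\{0,4\}$ and $q_3=0$. Each of these totals lies between the smallest and largest allowed sums, $0$ and $10$. In the model of [16] that would guarantee an equilibrium with this total. Here there is none.

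With $K=12$, the exact method passes through the allocations

$$(0,0,0,0),\quad(3,0,4,0),\quad(5,0,4,0),\quad(7,0,4,1),$$

whose residuals are $12$, $5$, $3$ and $0$. The last one gives $q=(0,4,1)$, the only equilibrium.

With linear demand and convex quadratic costs, Todd [16] describes all integer equilibria as quickly as he finds one. Under (1) this is impossible. The usual route to existence, maximizing a potential, cannot be made efficient either.

For the markets of Proposition 1(b), with the price extended linearly to negative values, the potential of [12] is

$$\Phi(q)=\sum_i\sum_{u=1}^{q_i}T_i(u)-\sum_{z=s+1}^{s+Q}\Big(z-\frac12\Big).$$

Indeed, its increments are the marginal profits computed in that proof.

**Theorem 5** *Consider the markets of Proposition 1(b) with two producers, and fix any $s\le N/3$. A randomized algorithm that succeeds with probability $2/3$ on each of them needs $\Omega(N)$ best-response queries to decide whether the equilibrium is unique. The same holds for finding a maximizer of $\Phi$.*

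**Proof:** Let $N\ge6$, and let $p$ be uniform on $\{1,\dots,\lfloor N/3\rfloor\}$. All functions below satisfy (1).

For uniqueness, take $r_1(y)=\max\{0,N-1-y\}$ and $r_2(y)=\max\{0,N-y\}$. In an equilibrium, $q_1>0$ would force $s+Q=N-1$, and producer 2 would then add a unit. So $(0,N-s)$ is the only equilibrium. Raising the single value $r_1(N-p)$ from $p-1$ to $p$ creates the second equilibrium $(p,N-s-p)$. A run of $t$ queries on the original market meets the changed value with probability at most $t/\lfloor N/3\rfloor$. This must be at least $1/3$.

For the potential, let $M:=N-1$ and take $r_1(y)=r_2(y)=\max\{0,M-y\}$. Now change both $r_1(M-p-1)$ and $r_1(M-p+1)$ to $p$. Then $T_1(p)=M+1$ and $T_1(p+1)=M-1$, while all other values $T_i(u)$ with $1\le u\le M$ equal $M$. Hence

$$\Phi(q)\le\mathbf 1[q_1=p]+\sum_{z=s+1}^{s+Q}\Big(M-z+\frac12\Big),$$

with equality when $q_1,q_2\le M$. The only maximizer is $(p,M-s-p)$.

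Once its random choices are fixed, an algorithm with $t$ queries behaves as it does on the unchanged market for all but $2t$ values of $p$. So it succeeds with probability at most $(2t+1)/\lfloor N/3\rfloor$. $\square$

Because the dependence on $N$ in Theorem 4 is polylogarithmic, the theorem also gives real equilibria to high precision. No continuity of the costs or of the best responses is needed.

**Corollary 1** *Let the producers choose from sets $X_i\subseteq[0,1]$, and let $P$ be $\beta$-Lipschitz. Suppose that we can query nonincreasing best responses $\rho_i$ with $y+\rho_i(y)\le1$ on $[0,1]$. For $0<\varepsilon\le\beta$, we can find a feasible profile at which no producer can gain more than $\varepsilon$. If $s$ is uniform on $[0,1]$, then with probability at least $1-\delta$ this takes $O(n^3\delta^{-2}\log^{11}(2n\beta/\varepsilon))$ queries.*

**Proof:** Let $N:=\lceil2n\beta/\varepsilon\rceil$. Put $r_i(y):=\lfloor N\rho_i(y/N)\rfloor$ for $y\le N$ and $r_i(y):=0$ for $y>N$. These functions satisfy (1). Apply Theorem 4 to the outside supply $\hat s:=\lfloor Ns\rfloor$, for which $\phi\le2$, and call the solution $\hat q$.

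Set $y_i:=(\hat s+\hat Q_{-i})/N$ and $q_i:=\rho_i(y_i)\in X_i$. Then $|q_i-\hat q_i/N|<1/N$, so $s+Q_{-i}$ is within $n/N$ of $y_i$. The profit of any quantity differs by at most $\beta n/N$ between these two supplies. As $q_i$ is optimal against $y_i$, producer $i$ can gain at most $2\beta n/N\le\varepsilon$. $\square$

We close with three remarks.

First, Theorem 3 applies to arbitrary lists of bounded integers, since (4) can be arranged by shifting, scaling and adding the index of the list. If the entries are marginal utilities, a balanced allocation of $K$ identical units cannot be improved by moving one unit, and no concavity is required. If the entry at position $q$ of list $i$ is the payoff to each of $q$ users of link $i$, a balanced allocation is a pure equilibrium of a congestion game on parallel links. Fearnley et al. [7] give a polylogarithmic query bound for such games with nondecreasing costs. Theorem 3 removes monotonicity when the number of users is random.

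Second, Theorem 4 counts a best response as one operation. For a producer with a complicated cost function, that problem may itself be hard. The theorem bounds the additional work needed to make the producers' answers consistent. We have not tried to reduce the exponents in this bound.

Third, the theorem is a tail bound for random $s$. It does not give a polynomial bound on the expected running time, and a given market may have a small set of outside supplies on which our algorithm is slow. We do not know whether some randomized algorithm solves (2) for every $s$ with a number of queries polynomial in $n$ and $\log N$.
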